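# Sharp Individual Regret Bounds for the Distributed Online ADMM With Slowly Changing Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The distributed online alternating direction method of multipliers (ADMM) guarantees each agent regret $\mathcal O(\sqrt T)$ against arbitrary Lipschitz convex costs. We ask what the same algorithm achieves when the costs change rarely or slowly. Suppose that they switch at most $S-1$ times, that they otherwise drift by a total of $V$ in the Lipschitz seminorm, and that the optimum travels a bounded distance. We show that, under the best constant penalty, the worst-case individual regret has order $\min\{\sqrt T,(ST)^{1/4}+V^{1/6}T^{1/3}\}$ on every connected graph and in every dimension $d\ge2$. For costs that never change, the order is $T^{1/4}$. No smoothness or strong convexity is assumed. For rare switches, we also determine how the agents' mean regret depends on the graph, up to absolute constants.**

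***Index Terms*—Alternating direction method of multipliers, distributed optimization, online optimization, regret.**

## I. Introduction

In distributed online optimization, agents repeatedly choose states and then learn their own convex costs. The individual regret of an agent charges the cost of the whole network at that agent's state. Against arbitrary costs, the optimal dependence on the horizon is $\sqrt T$. Subgradient protocols attain it with nearly optimal dependence on the network [16].

Akbari, Gharesifard, and Linder [2] proved that a distributed version of online ADMM [17] also has individual regret $\mathcal O(\sqrt T)$. They were motivated by the $\mathcal O(1/T)$ rate of ADMM on a fixed problem, but their bound shows no advantage in $T$ over subgradient methods. This note asks whether the advantage returns when the costs change little, and how large it is.

Existing theory does not answer this even for fixed costs. The $\mathcal O(1/T)$ rate concerns averaged iterates [7] or modified algorithms [10], whereas regret is charged to the iterates themselves. Their residual is $\mathcal O(1/\sqrt t)$ [8], and this exponent cannot be improved in general [1], [6]; see also [5]. Summing this estimate gives $\sqrt T$ again. Faster last-iterate rates and tracking bounds are known under smoothness or strong convexity [11], [12]. For a single agent, proximal updates have bounded regret when the temporal variability of the costs is bounded [4], but a single agent has no disagreement to pay for.

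We show that the answer for fixed costs is $T^{1/4}$, and we determine how it rises to $\sqrt T$ as the costs change more. This separates the algorithm of [2] from deterministic protocols that use a bounded number of subgradients per round. By the oracle lower bound of [14], those have regret of order at least $\sqrt T$ in high dimension even for fixed costs, a comparison made in [4] for one agent. Our lower bounds concern the algorithm of [2] and are not minimax bounds over all algorithms.

The upper bound combines the descent inequality of [2] and a perturbed form of the residual monotonicity of [8] with a new weighted estimate, Lemma 4.6. That estimate is a discrete analogue of the multiplier method for damped waves [9]. The lower bound builds on the fact that Douglas–Rachford splitting spirals slowly between nearly parallel lines [1], [3], [6].

### A. Preliminaries

Norms are Euclidean. We write $X\lesssim X'$ if $X\le CX'$ for an absolute constant $C$.

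*Graph Theory:* The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected. It has $N\ge2$ vertices, $M$ edges, degrees $N_i$, diameter $D$, and Laplacian $\mathcal L$. We set $H=MD$ and

$$\mathcal D(\mathbf z)=\sum_{\{i,k\}\in\mathcal E}\|z_i-z_k\|^2 .$$

The network enters our bounds through a Poincaré constant, namely the least $\kappa$ such that

$$\frac1N\sum_{i,k\in\mathcal V}|z_i-z_k|\le\kappa\sqrt{\mathcal D(\mathbf z)}\qquad\text{for all }\mathbf z\in\mathbb R^N. \tag{1}$$

The Cauchy–Schwarz inequality gives $\kappa\le N\sqrt D$ and $\kappa^2\le 2N/\mu$, where $\mu$ is the smallest positive eigenvalue of $\mathcal L$.

## II. Problem Statement

At time $t\in\{1,\dots,T\}$, agent $i$ chooses $z_i(t)\in\mathbb R^d$ and then learns a convex $L$-Lipschitz function $f_i^t:\mathbb R^d\to\mathbb R$. With $F^t=\sum_i f_i^t$, the individual regret of agent $j$ and its mean over the agents are

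$$\mathsf R^j(T)=\sum_{t=1}^TF^t(z_j(t))-\inf_{z}\sum_{t=1}^TF^t(z),\qquad \bar{\mathsf R}(T)=\frac1N\sum_j\mathsf R^j(T).$$

For $t\ge2$, let $\delta_t$ be the least number such that every $f_i^t-f_i^{t-1}$ is $\delta_tL$-Lipschitz. For an integer $S\ge1$ and $V,R\ge0$, the costs belong to the class $\mathcal F(S,V,R)$ if the following conditions hold.

1) Outside a set of at most $S-1$ times, called *switches*, the numbers $\delta_t$ sum to at most $V$.
2) Each $F^t$ has a minimizer $c_t$, and $\sum_{t=1}^T\|c_t-c_{t-1}\|\le R$, where $c_0=0$.

The second condition is a path-length bound in the sense of [18]; we relax it in Remark 4.7. Fixed costs with a minimizer of norm at most $R$ belong to $\mathcal F(1,0,R)$. We measure the total amount of change by

$$\Lambda=\sqrt{ST}+V^{1/3}T^{2/3}.$$

## III. Distributed Online ADMM

### A. The Algorithm

Consider arrays with one entry in $\mathbb R^d$ for each of the $2M$ ordered pairs $(i,k)$ of neighbors. For vertex variables $\mathbf z$ and edge variables $\boldsymbol\xi$, let $(A\mathbf z)_{ik}=z_i$ and $(B\boldsymbol\xi)_{ik}=\xi_{\{i,k\}}$. The algorithm of [2], with penalty $\beta>0$, is

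$$\begin{aligned}
\mathbf z(t+1)&=\operatorname*{argmin}_{\mathbf z}\ \sum_if_i^t(z_i)+\frac\beta2\|A\mathbf z+B\boldsymbol\xi(t)+\boldsymbol\lambda(t)/\beta\|^2\\
\boldsymbol\xi(t+1)&=\operatorname*{argmin}_{\boldsymbol\xi}\ \|A\mathbf z(t+1)+B\boldsymbol\xi+\boldsymbol\lambda(t)/\beta\|^2\\
\boldsymbol\lambda(t+1)&=\boldsymbol\lambda(t)+\beta\big(A\mathbf z(t+1)+B\boldsymbol\xi(t+1)\big).
\end{aligned}$$

We initialize all variables at zero at time $t=1$.

### B. A Reformulation

Let $P$ be the orthogonal projection onto symmetric arrays, and let $Q=I-P$. Define

$$x(t)=-B\boldsymbol\xi(t),\qquad y(t)=-\boldsymbol\lambda(t)/\beta,\qquad w(t)=x(t)+y(t),$$

$$p(t)=A\mathbf z(t+1),\qquad u(t)=w(t)-p(t).$$

By induction, $x(t+1)=Pp(t)$ and $y(t+1)=y(t)-Qp(t)$. Thus $y(t)$ lies in the range of $QA$, and $w(t+1)=Pp(t)+Qu(t)$. The vector $\mathbf z(t+1)$ is uniquely characterized by

$$g_i(t):=\beta\,(A^{\mathsf T}u(t))_i\in\partial f_i^t(z_i(t+1)),\qquad i\in\mathcal V. \tag{2}$$

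The increments $a(t)=x(t+1)-x(t)=-Pu(t)$ and $b(t)=y(t+1)-y(t)=-Qp(t)$ are orthogonal, and

$$p(t)=x(t+1)-b(t),\qquad u(t)=y(t+1)-a(t). \tag{3}$$

We set $v(t)=a(t)+b(t)=w(t+1)-w(t)$ and call

$$\rho(t)=\|v(t)\|=\|A\mathbf z(t+1)+B\boldsymbol\xi(t)\|$$

the *residual*. Finally, any two arrays $p,u$ satisfy

$$\|p+u\|^2=\|Pp+Qu\|^2+\|Qp+Pu\|^2+2\langle p,u\rangle. \tag{4}$$

## IV. Regret Bounds for Slowly Changing Costs

Our main result is the following upper bound.

*Theorem 4.1:* Let $d\ge1$ and $\beta>0$, and let the costs belong to $\mathcal F(S,V,R)$. If $\Lambda\le T/H^2$, then

$$\bar{\mathsf R}(T)\lesssim\beta MR^2+\frac{\kappa^2L^2}{\beta}\,\Lambda. \tag{5}$$

In particular, for $R>0$, the choice $\beta=(\kappa L/R)\sqrt{\Lambda/M}$ gives

$$\bar{\mathsf R}(T)\lesssim\kappa\sqrt M\,LR\,\big((ST)^{1/4}+V^{1/6}T^{1/3}\big).$$

Without any condition on $\Lambda$, (5) holds with $T$ in place of $\Lambda$. All these statements hold for each $\mathsf R^j(T)$ when $\kappa$ is replaced by $N\sqrt D$.

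We make three comments before the proof. First, the bounds hold even against the moving comparators $c_t$. Second, the network factor $N\sqrt{MD}$ for an arbitrary agent never exceeds the factor $NM$ in [2]. Third, Section V shows that the dependence on $S$, $V$, and $T$ is sharp for $d\ge2$. It also shows that the factor $\kappa\sqrt M$ is sharp on every graph when $V=0$ and $T/S$ is large.

The proof uses Lemmas 4.2–4.6. Throughout, we set

$$Y=2\kappa L/\beta .$$

*Lemma 4.2:* For all $\mathbf z\in(\mathbb R^d)^N$,

$$\max_{i,k}\|z_i-z_k\|\le\sqrt{2D}\,\|QA\mathbf z\|, \tag{6}$$

$$\frac1N\sum_{i,k}\|z_i-z_k\|\le2\kappa\|QA\mathbf z\|, \tag{7}$$

$$\sum_i\|z_i\|\le2\kappa\|A\mathbf z\|. \tag{8}$$

*Proof:* We have $\mathcal D(\mathbf z)=2\|QA\mathbf z\|^2$, so (6) follows from Cauchy–Schwarz along a shortest path.

Apply (1) to the inner products of the $z_i$ with a standard Gaussian vector and take expectations. This gives (7) with $\sqrt\pi$ in place of $2$.

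Let $\nu^2=\sum_i1/N_i$, so that $\sum_i\|z_i\|\le\nu\|A\mathbf z\|$. Apply (1) to the numbers $\pm1/N_i$ with independent uniform signs. The left side has mean at least $(N-1)\nu^2/N$, and $\mathcal D$ has mean $\nu^2$. Hence $\nu\le2\kappa$, which proves (8). ■

We write $c\mathbf 1$ for the array whose entries all equal $c$. Inequality (11) below is [2, Lemma 4.4] in our notation.

*Lemma 4.3:* For all times $r,t$ and all $c\in\mathbb R^d$,

$$\|y(t+1)\|\le Y+2\sqrt H\rho(t), \tag{9}$$

$$\sum_if_i^r(z_i(t+1))-F^r(c_r)\ge-\beta Y\rho(t), \tag{10}$$

$$\rho(t)^2+\frac2\beta\Big(\sum_if_i^t(z_i(t+1))-F^t(c)\Big)\le\|w(t)-c\mathbf 1\|^2-\|w(t+1)-c\mathbf 1\|^2. \tag{11}$$

*Proof:* Write $y=y(t+1)=QA\boldsymbol\zeta$. By (7), some $k$ satisfies $\sum_i\|\zeta_i-\zeta_k\|\le2\kappa\|y\|$. Subtracting a constant from $\boldsymbol\zeta$, we may assume $\zeta_k=0$. Then (6) gives $\|A\boldsymbol\zeta\|\le2\sqrt H\|y\|$. By (2) and (3),

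$$\|y\|^2=\langle A\boldsymbol\zeta,y\rangle=\frac1\beta\sum_i\langle\zeta_i,g_i(t)\rangle+\langle A\boldsymbol\zeta,a(t)\rangle\le\big(Y+2\sqrt H\rho(t)\big)\|y\|,$$

which proves (9).

Again by (7), some $k$ satisfies $L\sum_i\|z_i(t+1)-z_k(t+1)\|\le\beta Y\rho(t)$. Since $F^r(z_k(t+1))\ge F^r(c_r)$, (10) follows.

For (11), apply (4) to $p(t)-c\mathbf 1$ and $u(t)$, and bound their inner product from below using (2) and convexity. ■

Define

$$\Phi(t)=\frac1\beta\Big(\sum_if_i^t(z_i(t+1))-F^t(c_t)\Big),\qquad e(t)=\rho(t)^2+2\Phi(t)+2Y\rho(t).$$

Then $\Phi(t)\le e(t)/2$, and (10) gives $\rho(t)^2\le e(t)$. Let

$$E=\sum_{t=1}^Te(t),\qquad \Gamma=\sum_{t=1}^T\rho(t).$$

*Lemma 4.4:* We have $E\le8MR^2+4Y\Gamma$.

*Proof:* Put $s_t=\|w(t)-c_t\mathbf 1\|$ and $s_t'=\|w(t+1)-c_t\mathbf 1\|$, so that $s_0'=0$. Let $s=\max_ts_t$ and $W=\sqrt{2M}R$. By (11) and the triangle inequality,

$$e(t)\le s_t^2-s_t'^2+2Y\rho(t),\qquad s_t^2-s_{t-1}'^2\le2s\sqrt{2M}\,\|c_t-c_{t-1}\|.$$

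Summing over initial segments and using $e(t)\ge0$ shows that both $s^2$ and $E$ are at most $2sW+2Y\Gamma$. Since $2sW\le s^2/2+2W^2$, we get first $s^2\le4W^2+4Y\Gamma$ and then $E\le4W^2+4Y\Gamma$. ■

We write $\Delta p(t)=p(t)-p(t-1)$, and similarly for other sequences.

*Lemma 4.5:* For $t\ge2$,

$$\|\Delta p(t)\|\le\rho(t-1)+Y\delta_t,\qquad \rho(t)^2+\|\Delta v(t)\|^2\le\big(\rho(t-1)+2Y\delta_t\big)^2 .$$

*Proof:* Adding the subgradient inequalities for $g_i(t)$ and $g_i(t-1)$ gives

$$\langle g_i(t)-g_i(t-1),\,z_i(t+1)-z_i(t)\rangle\ge-\delta_tL\|z_i(t+1)-z_i(t)\|.$$

Summing over $i$ and using (8), we get $\langle\Delta p(t),\Delta u(t)\rangle\ge-Y\delta_t\|\Delta p(t)\|$. The first claim follows by taking the inner product of $\Delta p(t)+\Delta u(t)=v(t-1)$ with $\Delta p(t)$.

Applied to $\Delta p(t)$ and $\Delta u(t)$, identity (4) reads

$$\rho(t-1)^2=\rho(t)^2+\|\Delta v(t)\|^2+2\langle\Delta p(t),\Delta u(t)\rangle.$$

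Together with the first claim, this gives the second. ■

The next lemma is the key step. It shows that the slowly decaying part of the residual is proportional to $Y$, and hence to $1/\beta$, however far the agents are from the optimum.

*Lemma 4.6:* Consider any $m$ consecutive rounds, relabeled $1,\dots,m$, and suppose that $\sum_{t=2}^m\delta_t\le m^{-1/2}$. With $E'=\sum_{t=1}^me(t)$,

$$\rho(m)\lesssim\frac Y{\sqrt m}+\frac{\sqrt{H(E'+Y^2)}}m .$$

*Proof:* Set $\tau=Y/\sqrt m$ and

$$\hat\rho(t)=\rho(t)+2Y\sum_{l=t+1}^m\delta_l,\qquad U=\sum_{t=1}^m\hat\rho(t)^2,\qquad Z=\sum_{t=1}^mt\hat\rho(t)^2 .$$

Then $\rho\le\hat\rho\le\rho+2\tau$, and so $U\le2E'+8Y^2$. By Lemma 4.5, for $2\le t\le m$,

$$\|\Delta p(t)\|\le\hat\rho(t-1),\qquad \|\Delta v(t)\|^2\le\hat\rho(t-1)^2-\hat\rho(t)^2 .$$

In particular, $\hat\rho$ is nonincreasing, and summation by parts gives

$$\sum_{t=2}^m(t-1)^2\|\Delta v(t)\|^2\le2Z. \tag{12}$$

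Let $J(t)=\langle y(t+1),b(t)\rangle$. By (3), $\Delta p(t)=a(t)-\Delta b(t)$, and therefore

$$\begin{aligned}
\langle u(t),\Delta p(t)\rangle&=-\|a(t)\|^2-\langle y(t+1),\Delta b(t)\rangle,\\
\Delta J(t)&=\|b(t)\|^2+\langle y(t),\Delta b(t)\rangle .
\end{aligned}$$

Combining these identities, we obtain

$$\rho(t)^2=-\langle u(t),\Delta p(t)\rangle+\Delta J(t)-\langle y(t)+y(t+1),\Delta b(t)\rangle. \tag{13}$$

Fix $1\le r<m$. For $r<t\le m$, each $f_i^t-f_i^r$ is $Lm^{-1/2}$-Lipschitz. Hence (2) and (8) give

$$-\langle u(t),\Delta p(t)\rangle\le\frac1\beta\sum_i\big(f_i^r(z_i(t))-f_i^r(z_i(t+1))\big)+\tau\hat\rho(t-1).$$

Summed over $t=r+1,\dots,m$, the first term on the right telescopes to at most $\Phi(r)+Y\rho(m)$, by (10). By (9), both $|J(r)|$ and $|J(m)|$ are at most $Y\hat\rho(r)+2\sqrt H\hat\rho(r)^2$. We now sum (13), using (9) and $\|\Delta b\|\le\|\Delta v\|$ for its last term:

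$$\begin{aligned}
\sum_{t=r+1}^m\rho(t)^2\le{}&\Phi(r)+3Y\hat\rho(r)+4\sqrt H\hat\rho(r)^2\\
&+\sum_{t=r+1}^m\Big(\tau\hat\rho(t-1)+\big(2Y+4\sqrt H\hat\rho(t-1)\big)\|\Delta v(t)\|\Big).
\end{aligned}$$

Next we sum over $r$, so that the term with index $t$ is counted $t-1$ times. Cauchy–Schwarz and (12) yield

$$\begin{aligned}
\sum_{t=1}^m(t-1)\rho(t)^2\le{}&\frac{E'}2+3Y\sqrt{mU}+4\sqrt H\,U+Y\sqrt{mZ}\\
&+\big(2Y\sqrt m+4\sqrt{HU}\big)\sqrt{2Z}.
\end{aligned}$$

Since $U\le Z\le U+2\sum_t(t-1)\rho(t)^2+4mY^2$, it follows that

$$Z\lesssim E'+U+mY^2+\big(Y\sqrt m+\sqrt{HU}\big)\sqrt Z .$$

Young's inequality gives $Z\lesssim mY^2+H(E'+Y^2)$. On the other hand, $Z\ge m^2\rho(m)^2/2$, because $\hat\rho$ is nonincreasing. ■

*Proof (Theorem 4.1):* Suppose that $\Lambda\le T/H^2$, and let $n=\lceil(T/\Lambda)^2\rceil\ge H^4$. We divide the rounds into blocks. A new block starts at time $t$ in any of three cases:

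- $t$ is a switch;
- the current block already has $n$ rounds;
- including $t$ would raise the sum of the $\delta_l$ over the block, its first round excluded, above $n^{-1/2}$.

Since $S\le\Lambda^2/T$ and $V\le\Lambda^3/T^2$, the number $K$ of blocks satisfies

$$K\le S+T/n+V\sqrt n\le4\Lambda^2/T,\qquad K\sqrt n\lesssim\Lambda .$$

Lemma 4.6 applies to every initial segment of every block. If $E_k$ is the sum of $e(t)$ over block $k$, the residuals in that block therefore sum to at most a constant times

$$Y\sqrt n+\sqrt H\big(\sqrt{E_k}+Y\big)\log(2n).$$

Because $n\ge H^4$, we have $H\log^2(2n)\lesssim\sqrt n$. Summing over blocks and using Cauchy–Schwarz, we get

$$\Gamma\lesssim Y\Lambda+\sqrt{HKE}\,\log(2n)\lesssim Y\Lambda+\sqrt{\Lambda E}. \tag{14}$$

Lemma 4.4 and Young's inequality now give

$$E+Y\Gamma\lesssim MR^2+Y^2\Lambda. \tag{15}$$

Without the condition on $\Lambda$, we use $\Gamma\le\sqrt{TE}$ instead of (14), and obtain (15) with $T$ in place of $\Lambda$.

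It remains to bound the regret. Put $b(0)=0$ and $\rho(0)=0$. We have

$$F^t(z_j(t))-\sum_if_i^t(z_i(t+1))\le L\sum_i\|z_j(t)-z_i(t)\|+L\sum_i\|z_i(t)-z_i(t+1)\|. \tag{16}$$

By (7), the mean over $j$ of the first term on the right is at most $\beta Y\rho(t-1)$. By (8) and (3), the second term is at most

$$\beta Y\|a(t)-b(t)+b(t-1)\|\le\beta Y\big(\rho(t)+\rho(t-1)\big).$$

Consequently,

$$\bar{\mathsf R}(T)\le\frac1N\sum_j\sum_{t=1}^T\big(F^t(z_j(t))-F^t(c_t)\big)\le\beta\Big(\frac E2+3Y\Gamma\Big),$$

and (5) follows from (15).

Every step remains valid if $\kappa$ is replaced by the larger number $N\sqrt D$. After this replacement, (6) bounds the first term on the right of (16) by $\beta Y\rho(t-1)$ for each $j$ separately. This proves the last assertion. ■

*Remark 4.7 (Dropping the Path-Length Condition):* Suppose, as in [2], that $\sum_tF^t$ has a minimizer $z^\star$, and let $\|z^\star\|\le R$. Using (16) and (11) with $c=z^\star$, we get

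$$\bar{\mathsf R}(T)\le\beta MR^2+\beta\sum_{t=1}^T\Big(3Y\rho(t)-\frac{\rho(t)^2}2\Big). \tag{17}$$

For arbitrary costs, this is at most $\beta MR^2+18\kappa^2L^2T/\beta$.

Now suppose also that $V=0$, that $T\ge H^4S$, and that the minimizers merely satisfy $\|c_t\|\le R$. Expanding the squares in (11) with $c=c_t$ and summing gives $E\le2(\sqrt{2M}R+Y)\Gamma$. The first inequality of (14) does not use the path-length condition, so

$$\Gamma\lesssim Y\sqrt{ST}+\sqrt M\,RHS\log^2(2T).$$

By (17), bound (5) then holds with the additional term $\kappa\sqrt M\,LRHS\log^2(2T)$. On a fixed graph, the order $(ST)^{1/4}$ is thus retained for $S\le T^{1/3-\varepsilon}$, for any fixed $\varepsilon>0$. The same bounds hold for each agent with $N\sqrt D$ in place of $\kappa$.

*Remark 4.8 (Last Iterate):* For fixed costs and $T\ge H^4$, Lemma 4.6 and (15) give

$$\rho(T)\lesssim\frac{M\sqrt D\,R}{T}+\frac{\kappa L}{\beta\sqrt T}.$$

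In the general estimate of [8], the distance $R$ to the optimum is divided only by $\sqrt T$.

## V. Lower Bounds

We now show that no choice of the penalty improves on Theorem 4.1.

*Theorem 5.1:* Let $d\ge2$ and $R>0$. For every connected graph, there are $n_0$ and $c_{\mathcal G}>0$, depending only on the graph, such that the following statements hold for every $\beta>0$.

1) If $T\ge n_0S$, some costs in $\mathcal F(S,0,R)$ give every agent $j$ regret
$$\mathsf R^j(T)\gtrsim\kappa\sqrt M\,LR\,(ST)^{1/4}.$$
2) If $T\ge n_0$, some costs in $\mathcal F(S,V,R)$ give every agent $j$ regret
$$\mathsf R^j(T)\ge c_{\mathcal G}LR\sqrt{\min\{T,\Lambda\}}.$$

Together with Theorem 4.1, the second statement gives the order announced in the abstract, with constants depending only on the graph. The first identifies the network factor of the mean regret as $\kappa\sqrt M$, up to absolute constants.

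The proof rests on the following construction. Each agent is held to its own line through the origin, and the multipliers oscillate slowly.

*Lemma 5.2:* There are $n_0$ and $C_{\mathcal G}$, depending only on the graph, with the following property. For all $\beta>0$ and all integers $n_0\le n\le T$, some costs in

$$\mathcal F(\lceil T/n\rceil,0,0)\cap\mathcal F(1,C_{\mathcal G}Tn^{-3/2},0)$$

satisfy $\mathsf R^j(T)\gtrsim\kappa^2L^2T/(\beta\sqrt n)$ for every $j$.

*Proof:* We take $d=2$, since coordinates on which the costs do not depend remain zero.

*Step 1 (A potential on the graph):* Let a nonconstant $\mathbf z$ attain equality in (1), and put $q_i=\frac1N\sum_k\operatorname{sign}(z_i-z_k)$. Then $|q_i|\le1$ and $\sum_iq_i=0$, so $q=\mathcal L\psi$ for some $\psi\in\mathbb R^N$. Let $h=\mathcal D(\psi)=\langle q,\psi\rangle$. We have

$$\kappa\sqrt{\mathcal D(\mathbf z)}=2\langle q,\mathbf z\rangle\le2\sqrt{h\,\mathcal D(\mathbf z)}.$$

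Thus, for every $j$,

$$\frac{\kappa^2}4\le h=\sum_iq_i(\psi_i-\psi_j)\le\sum_i|\psi_i-\psi_j|. \tag{18}$$

*Step 2 (An invariant plane):* For small $\theta>0$, let $\eta_i=(\cos\theta\psi_i,\sin\theta\psi_i)$. Asymptotic notation below refers to $\theta\to0$ with the graph fixed.

Consider the matrix with entries $\langle\eta_i,\eta_k\rangle/N_i$ for neighbors $i,k$, and zero otherwise. It is irreducible and substochastic, with some row sum below one. It differs by $\mathcal O(\theta^2)$ from the random walk matrix, whose eigenvalue $1$ is simple. Write its Perron eigenvalue as $\cos2\varphi$, with $\varphi>0$ small. Normalize its positive eigenvector $\gamma$ by $\sum_iN_i\gamma_i^2=1$. By perturbation of a simple eigenvalue [13], $\gamma_i=(2M)^{-1/2}+\mathcal O(\theta^2)$.

Put $\zeta_i=\gamma_i\eta_i$, so that $\|A\boldsymbol\zeta\|=1$. Let $\Pi$ be the orthogonal projection onto $\{A\mathbf z:z_i\in\mathbb R\eta_i\text{ for all }i\}$. Since $A^{\mathsf T}QA=\mathcal L/2$, the eigenvalue equation reads

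$$\langle\eta_i,(A^{\mathsf T}QA\boldsymbol\zeta)_i\rangle=N_i\gamma_i\sin^2\varphi.$$

Equivalently, $\Pi QA\boldsymbol\zeta=\sin^2\varphi\,A\boldsymbol\zeta$. It follows that

$$s_1=\frac{PA\boldsymbol\zeta}{\cos\varphi},\qquad s_2=\frac{QA\boldsymbol\zeta}{\sin\varphi}$$

are orthonormal. On their span $\mathcal P$, the map $\Pi$ is the projection onto $A\boldsymbol\zeta=\cos\varphi\,s_1+\sin\varphi\,s_2$. The map $\mathcal K=P\Pi+Q(I-\Pi)$ satisfies

$$\mathcal Ks_1=\cos\varphi\,(\cos\varphi\,s_1-\sin\varphi\,s_2),\qquad \mathcal Ks_2=\cos\varphi\,(\sin\varphi\,s_1+\cos\varphi\,s_2).$$

Thus $\mathcal K$ rotates $\mathcal P$ through the angle $\varphi$ and scales it by $\cos\varphi$.

From $\zeta_i=(2M)^{-1/2}(1,\theta\psi_i)+\mathcal O(\theta^2)$, we get

$$\sin\varphi=\sqrt{\mathcal D(\boldsymbol\zeta)/2}\sim\frac\theta2\sqrt{\frac hM},\qquad (A^{\mathsf T}s_2)_i=\frac{(\mathcal L\boldsymbol\zeta)_i}{2\sin\varphi}\to\frac{(0,q_i)}{\sqrt{2h}}. \tag{19}$$

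On $\mathcal P$, the map $I-\Pi$ projects onto $\cos\varphi\,s_2-\sin\varphi\,s_1$. Hence, for small $\theta$,

$$\|(A^{\mathsf T}(I-\Pi)w)_i\|\le\|w\|/\sqrt h\qquad\text{for all }w\in\mathcal P,\ i\in\mathcal V. \tag{20}$$

*Step 3 (The costs and the trajectory):* For large $n$, continuity lets us choose a small $\theta$ with $\cos^n\varphi=1/3$. Then $\varphi\sim\sqrt{2\log3/n}$. Put

$$\alpha=\frac{L\sqrt h}{8\beta},\qquad \ell_i=\beta\alpha(A^{\mathsf T}\Pi s_2)_i=\beta\alpha N_i\sin\varphi\,\zeta_i .$$

Divide time into blocks of $n$ rounds, let $\sigma_t=\pm1$ alternate from block to block, and define

$$f_i^t(z)=\frac L2\operatorname{dist}(z,\mathbb R\eta_i)+\sigma_t\langle\ell_i,z\rangle .$$

We have $2\|\ell_i\|\le C_{\mathcal G}L/\sqrt n$ for a suitable $C_{\mathcal G}$. For large $n$, the costs are therefore $L$-Lipschitz. They change $\lceil T/n\rceil-1$ times, with $\delta_t\le C_{\mathcal G}/\sqrt n$ each time.

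Let $\tilde w(t)=w(t)-\sigma_t\alpha s_2$. We claim that if $w(t)\in\mathcal P$ and $\|w(t)\|\le4\alpha$, then

$$p(t)=\Pi\tilde w(t),\qquad w(t+1)=\sigma_t\alpha s_2+\mathcal K\tilde w(t). \tag{21}$$

Indeed, the proposed $p(t)$ puts each agent on its line, and

$$\beta\big(A^{\mathsf T}(w(t)-p(t))\big)_i=\beta\big(A^{\mathsf T}(I-\Pi)w(t)\big)_i+\sigma_t\ell_i .$$

The first vector on the right is orthogonal to $\eta_i$, and its norm is at most $L/2$ by (20). Thus (2) holds, which proves (21).

The same calculation at $w=\sigma_t\alpha s_2$ shows that $\beta(A^{\mathsf T}w)_i\in\partial f_i^t(0)$. These vectors sum to zero because $s_2$ is antisymmetric. Hence the origin minimizes every $F^t$, with value zero, and the costs belong to both classes in the statement.

Initially, $w(1)=0$ and $\|\tilde w(1)\|=\alpha$. By (21), each block divides the norm of $\tilde w$ by three, and each sign change adds a vector of norm $2\alpha$. By induction, $\|\tilde w\|\in[\alpha,3\alpha]$ at the start of every block, and $\|\tilde w(t)\|\in[\alpha/3,3\alpha]$ at all times. In particular, (21) always applies.

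*Step 4 (The regret):* By (21), $\mathbf z(t+1)=\chi(t)\boldsymbol\zeta$, where $\chi(t)=\langle A\boldsymbol\zeta,\tilde w(t)\rangle$. Within a block, $\chi(t)=\|\tilde w(t)\|\cos(t\varphi+\varphi_0)$ for some $\varphi_0$. Over the first $n-1$ rounds of a complete block, the squared cosines sum to $n/2+\mathcal O(1/\varphi)$. For large $n$, these rounds therefore satisfy $\sum_t|\chi(t)|\ge\alpha n/7$.

By (19),

$$\Big\|\sum_i\ell_i\Big\|\le\beta\alpha\sqrt{2M}\sin\varphi\sim\frac{L\theta h}{8\sqrt2},\qquad \gamma_j\theta\sim\varphi\sqrt{\frac2h}.$$

Using (18), we obtain, for large $n$ and $t<T$,

$$\begin{aligned}
F^{t+1}(z_j(t+1))&\ge|\chi(t)|\gamma_j\Big(\frac L2\sum_i\big|\sin\big(\theta(\psi_i-\psi_j)\big)\big|-\Big\|\sum_i\ell_i\Big\|\Big)\\
&\ge\tfrac13|\chi(t)|\gamma_jL\theta h\ \ge\ \tfrac13|\chi(t)|L\varphi\sqrt h .
\end{aligned}$$

There are at least $T/(2n)$ complete blocks, and every $F^t$ is nonnegative. Consequently,

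$$\mathsf R^j(T)\ge\frac{\alpha L\varphi\sqrt h\,T}{42}\gtrsim\frac{\kappa^2L^2T}{\beta\sqrt n}.$$

None of the requirements on $n$ involves $\beta$ or $L$. ■

*Proof (Theorem 5.1):* Lemma 5.2 rules out small penalties. For large penalties, take $\|c\|=R$ and the fixed costs $f_i(z)=(LN_i/N)\|z-c\|$. The multipliers stay zero, and all agents move together toward $c$ by $L/(N\beta)$ per round until they reach it. They remain at distance at least $R/2$ from $c$ for at least $\min\{T,N\beta R/(2L)\}$ rounds. Each such round costs at least $MLR/N$. Since $M\ge N/2$,

$$\mathsf R^j(T)\ge\tfrac12\min\{LRT,\ \beta MR^2\}.$$

The larger of two numbers is at least their geometric mean. Therefore, either these costs or those of Lemma 5.2 give

$$\mathsf R^j(T)\gtrsim LR\min\Big\{T,\ \kappa\sqrt M\,\big(T/\sqrt n\big)^{1/2}\Big\}.$$

Enlarge $n_0$ so that $n_0\ge\kappa^2M$. The second entry of the minimum is then the smaller one.

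For the first statement, take $n=\lceil T/S\rceil$. For the second, take

$$n=\max\Big\{n_0,\ \min\big\{\lceil T/S\rceil,\ \lceil(C_{\mathcal G}T/V)^{2/3}\rceil\big\}\Big\},$$

where the last entry is infinite if $V=0$. Then $n\le T$, and the costs belong to $\mathcal F(S,V,R)$. Moreover, $T/\sqrt n$ is at least a graph-dependent multiple of $\min\{T,\Lambda\}$. ■

*Example 5.3:* Applying (8) to a constant vector shows that $\kappa\sqrt M\gtrsim N$. Since $\kappa^2\le2N/\mu$, the network factor has order $N$ on complete graphs and on bounded-degree expanders [15].

Suppose instead that two subgraphs, each with a fixed fraction of the vertices, are joined only by a path of length comparable to $D$. Test (1) on a function that is constant on each subgraph and linear along the path. This shows that $\kappa$ has order $N\sqrt D$, so our bounds match for every individual agent. The factor has order $N^2$ on a path. On two cliques joined by a long path it has order $N^{5/2}$, the largest possible.

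## VI. Conclusion and Future Work

With a suitable penalty, the distributed online ADMM benefits from costs that change little. In dimension at least two, its worst-case individual regret has order $T^{1/4}$ for fixed costs and $\min\{\sqrt T,(ST)^{1/4}+V^{1/6}T^{1/3}\}$ in general. The upper bounds also hold for $d=1$, where we do not claim that they are tight. The best penalty depends on $\Lambda$, and it would be useful to choose it from local observations. The exact network factors for the drift term, and for the worst agent on an arbitrary graph, remain to be determined.

## References

[1] H. Abbaszadehpeivasti and M. Zamani, "On the convergence rate of the Douglas-Rachford splitting algorithm," arXiv:2509.06676, 2025.

[2] M. Akbari, B. Gharesifard, and T. Linder, "Individual regret bounds for the distributed online alternating direction method of multipliers," *IEEE Trans. Autom. Control*, vol. 64, no. 4, 2019.

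[3] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang, "The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle," *J. Approx. Theory*, vol. 185, pp. 63–79, 2014.

[4] N. Campolongo and F. Orabona, "Temporal variability in implicit online learning," in *Proc. Adv. Neural Inf. Process. Syst.*, 2020.

[5] K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao, "ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound," arXiv:2608.16610, 2026.

[6] D. Davis and W. Yin, "Convergence rate analysis of several splitting schemes," arXiv:1406.4834, 2014.

[7] B. He and X. Yuan, "On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method," *SIAM J. Numer. Anal.*, vol. 50, no. 2, pp. 700–709, 2012.

[8] B. He and X. Yuan, "On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers," *Numer. Math.*, vol. 130, pp. 567–577, 2015.

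[9] V. Komornik, *Exact Controllability and Stabilization: The Multiplier Method*. Paris, France: Masson, 1994.

[10] H. Li and Z. Lin, "Accelerated alternating direction method of multipliers: An optimal $O(1/K)$ nonergodic analysis," *J. Sci. Comput.*, vol. 79, pp. 671–699, 2019.

[11] Q. Ling and A. Ribeiro, "Decentralized dynamic optimization through the alternating direction method of multipliers," *IEEE Trans. Signal Process.*, vol. 62, no. 5, pp. 1185–1197, 2014.

[12] K. Liu and J. Hu, "Sharp last-iterate objective bounds for Douglas–Rachford splitting," arXiv:2612.01305, 2026.

[13] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Berlin, Germany: Springer, 1976.

[14] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. New York, NY, USA: Wiley, 1983.

[15] A. Lubotzky, "Expander graphs in pure and applied mathematics," arXiv:1105.2389, 2011.

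[16] Y. Wan, T. Wei, B. Xue, M. Song, and L. Zhang, "Optimal and efficient algorithms for decentralized online convex optimization," arXiv:2402.09173, 2024.

[17] H. Wang and A. Banerjee, "Online alternating direction method," in *Proc. Int. Conf. Mach. Learn.*, 2012, pp. 1119–1126.

[18] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. Int. Conf. Mach. Learn.*, 2003, pp. 928–936.
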